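# Large Deviations of the Eigenvalues of Products of Rectangular Non-Gaussian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a product of a fixed number of rectangular matrices with proportional dimensions of order $N$ and independent centered entries of equal variance. The entries of one factor are assumed to have bounded densities, either on $\mathbb C$ or, if all factors are real, on $\mathbb R$. For uniformly sub-Gaussian entries, we prove that the eigenvalue distribution misses the limit law of Burda, Jarosz, Livan, Nowak and Swiech by a fixed amount with probability at most $e^{-cN^2}$. Tails bounded by $Ce^{-ct^\alpha}$, $0<\alpha\le2$, give the speed $N^{1+\alpha/2}$, and for identically distributed entries this tail condition is also necessary. If all entries have a common bounded density with logarithm asymptotic to $-a|x|^\alpha$, $\alpha<2$, we obtain a full large deviation principle.

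## I. Introduction

Products of random matrices describe transfer through disordered media, stability of dynamical systems and signals passing through several layers of scatterers [2]. Their spectra become deterministic as the dimensions grow. In this paper we ask how unlikely it is that one large sample has the wrong spectrum.

Fix $L\ge1$ and consider
$$P=A_1A_2\cdots A_L ,\tag{1}$$
where $A_l$ has dimensions $N_l\times N_{l+1}$, with $N_1=N_{L+1}=N$ and $N_l/N\to R_l\in(0,\infty)$. All entries are independent and have the form
$$[A_l]_{ab}=\xi^{(l)}_{ab}/\sqrt N,\qquad \mathbb E\,\xi^{(l)}_{ab}=0,\qquad \mathbb E|\xi^{(l)}_{ab}|^2=1 .\tag{2}$$

For complex Gaussian entries, Burda, Jarosz, Livan, Nowak and Swiech [1] found the limiting mean eigenvalue distribution $\mu_\infty$. It is rotation invariant and supported in the disc of radius $\sigma=(R_1\cdots R_L)^{1/2}$. For $r\le\sigma$, it gives mass $1+\mathcal M$ to $\{|z|\le r\}$, where
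$$\prod_{l=1}^L\Big(1+\frac{\mathcal M}{R_l}\Big)=\frac{r^2}{\sigma^2},\qquad -\min_lR_l\le\mathcal M\le0 .\tag{3}$$

This law was proved for non-Gaussian square factors in [3]. Götze, Kösters and Tikhomirov [4] proved it, in probability, for rectangular ones. For square factors there is also a local law, whose failure probability is smaller than any power of $N$ [5], and a four-moment theorem [6]. Han [7] treats a growing number of square factors with bounded densities and four moments, again in probability.

Probabilities on the scale $e^{-N^2}$ are accessible when the joint eigenvalue density is explicit. This is so for the Ginibre ensembles, whose large deviations were found in [8], and for products of complex Gaussian matrices [9]. For non-Gaussian *Hermitian* matrices, the speed $N^2$ is due to Guionnet and Zeitouni [10], and the large deviation principle at speed $N^{1+\alpha/2}$ to Bordenave and Caputo [11]. We know of no earlier counterpart of these two results for the complex eigenvalues of non-Gaussian matrices with independent entries, even for $L=1$.

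The obstacle lies in Girko's Hermitization [12], which normally uses a lower bound on the least singular value of $P-z$ at each fixed $z$. Already for a Ginibre matrix, that singular value is below $e^{-\gamma N}$ with probability $e^{-O(N)}$. This route therefore stops at speed $N$. We instead estimate the determinants at order $N$ values of $z$ simultaneously.

Section II fixes notation and Section III states the results. Section IV passes from singular values to eigenvalues. Section V supplies the singular value estimates, and Section VI discusses what remains open.

## II. Generalities

Let $\mu_P$ be the empirical eigenvalue distribution of $P$, and let $d$ be the bounded-Lipschitz distance. Singular values are written $s_1\ge s_2\ge\dots$, and $\nu_{P-z}$ is their empirical distribution for $P-z$. Hermitization is the identity
$$\mu_P=\frac{\Delta u_N}{2\pi},\qquad u_N(z)=\frac1N\log|\det(P-z)|=\int\log t\,d\nu_{P-z}(t).$$
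The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\beta=\dim_{\mathbb R}\mathbb F$. Constants $c,C$ may change from line to line.

We measure the size of matrices by
$$\Phi(W)=\det(1+W^\dagger W),\qquad \Gamma_p(M)=\prod_{r\le p}\big(1+s_r(M)^2\big).$$
By Cauchy–Binet, $\Phi(W)$ is the sum of the squared moduli of all minors of $W$, including the empty one. If $W,W'$ have at most $p$ columns and $Z$ is diagonal, then
$$\begin{gathered}
\Phi(MW)\le\Gamma_p(M)\Phi(W),\qquad \Phi(WZ)\ge\Phi(W)\prod_j\min(1,|Z_{jj}|^2),\\
\Phi\begin{pmatrix}W\\W'\end{pmatrix}\le\Phi(W)\Phi(W'),\qquad
\Phi(W+W')\le\Phi(\sqrt2W)\Phi(\sqrt2W')\le4^p\Phi(W)\Phi(W').
\end{gathered}\tag{4}$$
The first line follows from the expansion in minors. The second follows from $\det(1+S+S')\le\det(1+S)\det(1+S')$ for $S,S'\ge0$.

The number $\Gamma_p(M)$ is the maximum of $\Phi(MV)$ over matrices $V$ with at most $p$ orthonormal columns. Thus $\Gamma_p$ is submultiplicative under products and stacking and, up to a factor $4^p$, under sums.

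Call a sequence of matrices of dimensions $O(N)$ *tame* if
$$\lim_{\delta\to0}\limsup_{N\to\infty}N^{-1}\log\Gamma_{\lfloor\delta N\rfloor}(M)=0,$$
and *negligible* if $\log\Phi(M)=o(N)$. Sums and products of tame sequences are tame. So are negligible sequences, and sequences with $\sum_rs_r^\alpha=O(N)$ for some $\alpha>0$. Note also that $\log\Phi(M)\le\|M\|_{HS}^2$.

For a tuple $\mathbf A=(A_1,\dots,A_L)$ with product $P$, put
$$h(\mathbf A)=(\nu_{P-z})_{z\in\mathbb Q+i\mathbb Q}.$$
This is a point of a compact metric space, namely a countable product of copies of the space of probability measures on $[0,\infty]$. Singular values are 1-Lipschitz in $z$, so convergence of $h$ gives convergence of $\nu_{P-z}$ for every $z$. We shall use the following stability property.

**(S)** *If tame factors are changed by negligible matrices, then $h$ changes by $o(1)$.*

Indeed, for each $\delta>0$ a tame matrix is a bounded matrix plus one of rank at most $\delta N$. A negligible matrix is one of norm $o(1)$ plus one of rank $o(N)$. The two products therefore differ by a matrix of norm $o(1)$ plus one of rank at most $C\delta N$, and Weyl's inequalities give (S).

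## III. Results

We use two assumptions, both uniform in $N$ and in the entries.

**(D)** The variables $\xi$ of at least one factor have bounded densities on $\mathbb C$. Alternatively, all factors are real and the variables of at least one factor have bounded densities on $\mathbb R$.

**(T$_\alpha$)** For $0<\alpha\le2$, there is $\theta>0$ with $\sup\mathbb E\exp(\theta|\xi|^\alpha)<\infty$. For $\alpha=0$, the variables $|\xi|^2$ are uniformly integrable.

Under (D), the remaining $L-1$ factors may be discrete. The main result gives the speed at which (3) sets in.

**Theorem 1.** *Consider the product (1), (2).*

*(a) Assume (D) and (T$_\alpha$), with $0\le\alpha\le2$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $N$,*
$$\mathbb P\big(d(\mu_P,\mu_\infty)>\varepsilon\big)\le\exp\big(-cN^{1+\alpha/2}\big).\tag{5}$$

*(b) Suppose all the variables $\xi$ have one fixed law. For some $\varepsilon>0$, the probability in (5) is at least $e^{-CN^2}$ for large $N$. If (5) holds for this $\varepsilon$ and some $0<\alpha\le2$, then (T$_\alpha$) holds.*

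For $L=1$ and $\alpha=2$, this is the circular law with failure probability $e^{-cN^2}$.

The second result shows that Hermitization fails only at a cost of order $N^2$. It needs no centering, and no independence among the remaining factors.

**Theorem 2.** *Let $A$ be an $N\times N'$ matrix over $\mathbb F$ with independent entries. Suppose that $N'\le\kappa N$ and that each $\sqrt N[A]_{ab}$ has density at most $\kappa$ on $\mathbb F$, with $\kappa$ fixed. Let $B$ be any $N'\times N$ random matrix over $\mathbb F$ independent of $A$, and put $P=AB$.*

*Let $(\nu_z)_{z\in\mathbb C}$ be probability measures, and let $\mathcal G_N$ be nonempty events, possibly along a subsequence. Assume that, for every choice of outcomes in the $\mathcal G_N$, the matrices $A$ and $P$ are tame and $\nu_{P-z}\to\nu_z$ for every $z$.*

*Then $U(z)=\int\log t\,d\nu_z(t)$ is subharmonic, $\mu=\Delta U/2\pi$ is a probability measure, and for every $\varepsilon>0$,*
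$$\limsup_{N\to\infty}N^{-2}\log\mathbb P\big(\mathcal G_N\cap\{d(\mu_P,\mu)>\varepsilon\}\big)<0 .$$

A qualitative predecessor is Śniady's theorem that small Gaussian noise makes the spectrum follow the Brown measure [13].

The third result identifies the exact cost of a deviation when $\alpha<2$. For a tuple $\mathbf M$ of deterministic $N_l\times N_{l+1}$ matrices over $\mathbb F$, put
$$\operatorname{cost}(\mathbf M)=\frac aN\sum_{l,i,j}\big|[M_l]_{ij}\big|^\alpha .$$
Let $\mathbf G=(G_1,\dots,G_L)$ denote standard complex Gaussian factors normalized as in (2).

**Theorem 3.** *Suppose all the variables $\xi$ in (2) have the same bounded density $f$ on $\mathbb F$, and that $|x|^{-\alpha}\log f(x)\to-a$ as $|x|\to\infty$, where $a>0$ and $0<\alpha<2$. Then $\mu_P$ satisfies a large deviation principle in the weak topology, with speed $N^{1+\alpha/2}$ and good rate function*
$$\mathcal I(\mu)=\inf\ \liminf_{N}\ \operatorname{cost}(\mathbf M).\tag{6}$$
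*The infimum is over all sequences $\mathbf M$, along any subsequence of dimensions, for which the eigenvalue distribution of $(G_1+M_1)\cdots(G_L+M_L)$ tends to $\mu$ in probability. The only zero of $\mathcal I$ is $\mu_\infty$.*

## IV. The Eigenvalues of a Product of Rectangular Random Matrices

For $I\subset\{1,\dots,N\}$, let $v_I(z)$ be the volume spanned by the rows of $P-z$ outside $I$, that is, the square root of their Gram determinant. We first show that the rows in $I$ are very unlikely to make the determinant small at many points at once.

**Proposition 4.** *Let $A$ be as in Theorem 2, let $B$ be deterministic over $\mathbb F$, and let $D$ be a closed disc disjoint from $\mathbb R$. Take $|I|=k\ge1$, distinct points $z_1,\dots,z_k\in D$, and numbers $\Lambda\ge e$ and $T\ge(eN/k)^k$. Let $\mathcal E$ be the event*
$$\Gamma_{2k}(A)\le T,\qquad\Gamma_{2k}(P)\le T,\qquad|\det(P-z_i)|<v_I(z_i)/\Lambda\quad(1\le i\le k).$$
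*Then, with $C$ depending only on $\kappa$ and $D$,*
$$\mathbb P(\mathcal E)\le\Big(\frac{T^C\log\Lambda}{\Lambda^2}\Big)^k\prod_{i<j}|z_i-z_j|^{-2}.\tag{7}$$

The proof writes inverse determinants as integrals over vectors, a familiar device from the supersymmetry method. The use of many points and a Vandermonde factor also occurs in Nishry's work on hole probabilities [14].

*Proof.* Factors $C^k$ and $(N/k)^{Ck}$ are absorbed into $T^C$ throughout. Condition on the rows of $A$ outside $I$. This fixes the numbers $v_I(z_i)$, which we may assume are positive. It also fixes the $k$-dimensional kernel $\mathcal K_i\subset\mathbb C^N$ of the rows of $P-z_i$ outside $I$. Normalize Lebesgue measure on $\mathcal K_i$ so that the unit ball has volume one.

**Step 1: a small determinant gives many approximate eigenvectors.** Put
$$S_i=\{w\in\mathcal K_i:\ \|w\|\le\Lambda,\ \|(P-z_i)w\|\le1\}.$$
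The singular values $t_1,\dots,t_k$ of $(P-z_i)|_{\mathcal K_i}$ have product $|\det(P-z_i)|/v_I(z_i)$. The set $S_i$ contains an ellipsoid of volume $\prod_r\min(\Lambda,1/t_r)^2$.

On $\mathcal E$, this volume is at least $\Lambda^2$ if all $t_r\ge1/\Lambda$. Otherwise it is at least $\Lambda^2\prod_r(1+t_r^2)^{-1}\ge\Lambda^2T^{-C}$. Fubini's theorem gives
$$\mathbb P(\mathcal E)\le\frac{T^{Ck}}{\Lambda^{2k}}\int\mathbb P\big(\mathcal E,\ w_i\in S_i\text{ for all }i\big)\,dw_1\cdots dw_k .\tag{8}$$
Here and below, $w_i$ ranges over the ball of radius $\Lambda$ in $\mathcal K_i$.

**Step 2: the probability for fixed vectors.** If $\mathbb F=\mathbb C$, let $W_i$ have columns $w_1,\dots,w_i$, and let $Z_i=\operatorname{diag}(z_1,\dots,z_i)$. If $\mathbb F=\mathbb R$, include also the columns $\bar w_j$ and the diagonal entries $\bar z_j$. Put $Y=BW_k$.

The event in (8) implies $\sum_{a\in I}\|x_aY-y_a\|^2\le2k$. Here $x_a$ is row $a$ of $A$, and $y_a$ is the fixed row $a$ of $W_kZ_k$. Its probability is therefore at most
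$$e^{2k^2}\prod_{a\in I}\mathbb E\exp\big(-k\|x_aY-y_a\|^2\big).$$
In the real case, replace each conjugate pair of columns by $\sqrt2$ times its real and imaginary parts. This unitary change makes $Y$ and $y_a$ real and preserves $\Phi(Y)$.

Take any $j\times j$ submatrix $Y'$ of $Y$. Keep only its columns in the exponent, and integrate over the corresponding $j$ coordinates of $x_a$. The density bound gives
$$\mathbb E\exp\big(-k\|x_aY-y_a\|^2\big)\le\kappa^j(\pi N/k)^{\beta j/2}|\det Y'|^{-\beta}.$$
There are at most $\binom{N'+2k}{2k}\le T^C$ minors. Choosing the largest shows that the integrand of (8) is at most
$$T^{Ck}\,\Phi(BW_k)^{-\beta k/2}.\tag{9}$$

**Step 3: use of the eigenvalue equation.** Define
$$\widetilde W_i=\begin{pmatrix}W_i\\W_iZ_i\\W_iZ_i^2\end{pmatrix}.$$
Suppose the integrand of (8) is nonzero. Then some outcome in $\mathcal E$ satisfies $PW_i=W_iZ_i+\Xi_i$, where the columns of $\Xi_i$ have norm at most one. Hence
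$$\widetilde W_i=\begin{pmatrix}1\\P\\P^2\end{pmatrix}W_i-\begin{pmatrix}0\\\Xi_i\\P\Xi_i+\Xi_iZ_i\end{pmatrix},\qquad W_kZ_k=A(BW_k)-\Xi_k .$$
Hadamard's inequality bounds $\Phi(\Xi_i)$ and $\Phi(\Xi_iZ_i)$ by $C^k$. Since $0\notin D$, the rules (4) give
$$\Phi(\widetilde W_i)\le T^C\Phi(W_i)\quad(i\le k),\qquad\Phi(W_k)\le T^C\Phi(BW_k).\tag{10}$$
These are deterministic conditions on the vectors. We may thus restrict (8) to vectors obeying (10), and replace (9) by $T^{Ck}\Phi(\widetilde W_k)^{-\beta k/2}$.

**Step 4: successive integration.** We claim that, whenever the first inequality of (10) holds at index $i-1$,
$$\int\bigg(\frac{\Phi(\widetilde W_i)}{\Phi(\widetilde W_{i-1})}\bigg)^{-\beta k/2}dw_i\le T^C\log\Lambda\prod_{j<i}|z_i-z_j|^{-2}.\tag{11}$$
Applying this for $i=k,k-1,\dots,1$, with $\Phi(\widetilde W_0)=1$, proves (7).

Put $H=(1+\widetilde W_{i-1}\widetilde W_{i-1}^\dagger)^{-1}$ and $\tilde w=(w_i,z_iw_i,z_i^2w_i)\in\mathbb C^{3N}$. In the complex case the integrand equals $(1+x^\dagger Hx)^{-k}$, with $x=\tilde w$.

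In the real case $H$ is real. Write $q=\tilde w^\dagger H\tilde w$ and $q'=\tilde w^TH\tilde w$. The integrand is
$$\big((1+q)^2-|q'|^2\big)^{-k/2}=\bigg(\int_0^{2\pi}\frac{d\varphi/2\pi}{1+q+\operatorname{Re}(e^{2\mathrm i\varphi}q')}\bigg)^k .$$
Apply Jensen's inequality, and use the invariance of $dw_i$ under multiplication by a phase. The integral in (11) is then at most $\int(1+x^\dagger Hx)^{-k}dw_i$, now with $x=\sqrt2\operatorname{Re}\tilde w$.

In both cases $w_i\mapsto x$ is $\mathbb F$-linear, and $c\|w_i\|\le\|x\|\le C\|w_i\|$ because $D$ avoids $\mathbb R$. Let the columns of $V$ form an orthonormal basis over $\mathbb F$ of its image, which has real dimension $2k$. Since $H\le1$, a linear change of variables bounds the integral by
$$C^k\det(V^\dagger HV)^{-\beta/2}\int_0^{C\Lambda}\frac{2k\,r^{2k-1}}{(1+r^2)^k}\,dr\le T^C(\log\Lambda)\det(V^\dagger HV)^{-\beta/2}.\tag{12}$$
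Jacobi's identity for complementary minors gives
$$\det(V^\dagger HV)=\Phi\big((1-VV^\dagger)\widetilde W_{i-1}\big)\big/\Phi(\widetilde W_{i-1}).$$

Consider the map
$$(y_0,y_1,y_2)\mapsto y_2-2(\operatorname{Re}z_i)y_1+|z_i|^2y_0 .$$
It has bounded norm and annihilates $V$. It sends $\widetilde W_{i-1}$ to $W_{i-1}(Z_{i-1}-z_i)(Z_{i-1}-\bar z_i)$. As $|z_j-\bar z_i|\ge c$, the rules (4) yield
$$\Phi\big((1-VV^\dagger)\widetilde W_{i-1}\big)\ge C^{-k}\,\Phi(W_{i-1})\prod_{j<i}|z_i-z_j|^{4/\beta}.$$
By (10), $\det(V^\dagger HV)\ge T^{-C}\prod_{j<i}|z_i-z_j|^{4/\beta}$. Inserting this in (12) proves (11). ∎

*Proof of Theorem 2.* The hypotheses hold for every choice of outcomes, so the limits below are uniform on $\mathcal G_N$. For $0<\eta<1$ set
$$u_N^\eta(z)=\tfrac12\int\log(t^2+\eta^2)\,d\nu_{P-z}(t),\qquad U^\eta(z)=\tfrac12\int\log(t^2+\eta^2)\,d\nu_z(t).$$
The functions $u_N^\eta$ are subharmonic by Cauchy–Binet, and they are $1/\eta$-Lipschitz. Tameness gives uniform integrability, so $u_N^\eta\to U^\eta$ locally uniformly. Also $u_N\le u_N^\eta$, and $U^\eta\downarrow U$ as $\eta\downarrow0$.

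The mean of $u_N$ over $|z|=r$ is at least $\log r$, so the same holds for $U$. On the other hand,
$$U(z)\le\int\log(|z|+t)\,d\nu_0(t)=\log|z|+o(1)\qquad(z\to\infty).$$
Thus $U$ is subharmonic and $\Delta U/2\pi$ has mass one.

**Step 1: a wrong spectrum lowers the potential.** Let
$$\mathcal B_N=\mathcal G_N\cap\{d(\mu_P,\mu)>\varepsilon\},\qquad\Omega_\gamma=\{|z|\le1/\gamma,\ |\operatorname{Im}z|\ge\gamma\}.$$
There is $\gamma\in(0,1)$ such that, for large $N$ and every outcome in $\mathcal B_N$,
$$\operatorname{area}\{z\in\Omega_\gamma:\ u_N(z)\le U(z)-\gamma\}\ge\gamma .\tag{13}$$
Otherwise, in view of $u_N\le u_N^\eta$, some sequence of outcomes in $\mathcal B_N$ would have $u_N\to U$ locally in measure. A sequence of subharmonic functions that is locally bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [15, Theorem 4.1.9]. Hence $\mu_P\to\mu$ along a subsequence, a contradiction.

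**Step 2: one set of rows serves many points.** Put $\vartheta=\gamma^3/16\pi$ and $\omega=\vartheta\gamma/6$. Almost every $z_0\in\Omega_\gamma$ has $U(z_0)>-\infty$. For such a point, choose $\eta$ with $U^\eta(z_0)<U(z_0)+\omega$. Every sufficiently small closed disc $D$ centered at $z_0$ lies in $\Omega_{\gamma/2}$ and satisfies
$$U\le U^\eta\le U(z_0)+\omega\quad\text{on }D .$$
By Vitali's covering theorem, finitely many disjoint discs of this kind cover $\Omega_\gamma$ up to area $\gamma/2$. Fix them. Their total area is at most $4\pi/\gamma^2$. On $\mathcal B_N$, the set in (13) therefore fills a fraction at least $2\vartheta$ of one of them, say $D$, with center $z_0$.

Let $k=\lfloor\delta N\rfloor$, with $\delta>0$ small. Choose $I$ of size $k$ maximizing $v_I(z_0)$, and put $g=N^{-1}\log v_I$. This function is subharmonic. Since $v_I(z)\le\prod_{r\le N-k}s_r(P-z)$, for small $\delta$ and large $N$ we have
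$$g\le u_N^\eta+\delta\log(1/\eta)\le U(z_0)+2\omega\quad\text{on }D .$$
Cauchy–Binet gives $\sum_{|I|=k}v_I(z_0)^2\ge\prod_{r\le N-k}s_r(P-z_0)^2$. Hence
$$g(z_0)\ge\frac1N\sum_{r\le N-k}\log s_r(P-z_0)-\frac1{2N}\log\binom Nk\ge U(z_0)-\omega .$$
For the last inequality, note that the normalized sum tends to $\int_\delta^1\log Q(t)\,dt$, where $Q$ is the quantile function of $\nu_{z_0}$. This integral tends to $U(z_0)$ as $\delta\to0$.

The nonnegative function $U(z_0)+2\omega-g$ thus has mean at most $3\omega$ on $D$. It exceeds $3\omega/\vartheta=\gamma/2$ on a fraction at most $\vartheta$ of $D$. Consequently, with $\Lambda=e^{\gamma N/2}$, the set
$$F=\{z\in D:\ |\det(P-z)|<v_I(z)/\Lambda\}$$
has area $|F|\ge\vartheta|D|$.

**Step 3: integration over the points.** By tameness, we can choose $T=e^{\tau(\delta)N}\ge(eN/k)^k$, with $\tau(\delta)\to0$ as $\delta\to0$, so that $\Gamma_{2k}(A),\Gamma_{2k}(P)\le T$ on $\mathcal G_N$ for large $N$.

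Now fix $D$ and $I$. For any $z'$, the mean of $\log|z-z'|$ over $z\in F$ is at least $\frac12\log(|F|/\pi e)$, by comparison with a disc centered at $z'$. If $|F|\ge\vartheta|D|$, Jensen's inequality therefore gives
$$\int_{F^k}\prod_{i<j}|z_i-z_j|^2\,d^2z_1\cdots d^2z_k\ge e^{-Ck^2}.$$
Apply (7) conditionally on $B$, multiply by $\prod_{i<j}|z_i-z_j|^2$, and integrate over $D^k$. We obtain
$$\mathbb P\big(\mathcal G_N,\ |F|\ge\vartheta|D|\big)\le\exp\Big(kN\big[C\delta+C\tau(\delta)-\gamma+o(1)\big]\Big).$$
The constant $C$ does not depend on $\delta$. For small fixed $\delta$, the bound is at most $e^{-\gamma\delta N^2/2}$. A union bound over the finitely many discs and the at most $2^N$ sets $I$ finishes the proof. ∎

*Proof of Theorem 1(b).* Choose a disc of small radius $\eta$ that has positive probability under the law of $\xi$. All the variables lie in it with probability at least $e^{-CN^2}$.

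Given this event, with probability at least $1/2$, each factor is its mean, of rank at most one, plus a matrix of norm at most $C\eta$. All but $L$ singular values of $P$ are then at most $r=(C\eta)^L$, and the others are at most $N^L$. Weyl's product inequality places all but $O(\log N)$ eigenvalues in $\{|z|\le2r\}$. Since $\mu_\infty\ne\delta_0$, the first claim follows.

For the second claim, let $n=\min_lN_l$, and let $E_l$ be $A_l$ with its first $n$ diagonal entries set to zero. Let $b\ge\sigma+1$. Suppose that $\|E_l\|\le b$ for all $l$, and that all the removed entries have modulus at least $4b$.

Split vectors as $x=(x',x'')$ with $x'\in\mathbb C^n$. If $\|x''\|\le\|x'\|$, then
$$\|(A_lx)'\|\ge2b\|x'\|\ge\|(A_lx)''\| .$$
An $n\times n$ cyclic rearrangement of (1) therefore has least singular value at least $(2b)^L$. So $P$ has $n$ eigenvalues of modulus at least $\sigma+1$. For small fixed $\varepsilon$, this gives
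$$\mathbb P\big(d(\mu_P,\mu_\infty)>\varepsilon\big)\ge\mathbb P\big(\max_l\|E_l\|\le b\big)\ \mathbb P\big(|\xi|\ge4b\sqrt N\big)^{Ln}.$$

With $b=C\sqrt N$, the first factor is at least $1/2$, by Markov's inequality for the Hilbert–Schmidt norm. Thus (5) implies $\mathbb E|\xi|^4<\infty$. Bounded fourth moments give $\mathbb E\|E_l\|=O(1)$ [16], so we may now take $b$ constant. Then $\mathbb P(|\xi|\ge4b\sqrt N)\le e^{-cN^{\alpha/2}}$ for all large $N$, which implies (T$_\alpha$). ∎

## V. The Singular Values of a Shifted Product of Rectangular Random Matrices

It remains to control $h(\mathbf A)$. Write $a_N=N^{1+\alpha/2}$.

We use the bounded differences inequality [17] in the following form. For $m$ independent coordinates and a set $\mathcal S$ of probability at least $1/4$,
$$\mathbb P(\text{Hamming distance to }\mathcal S\ge t)\le4e^{-t^2/2m}.\tag{14}$$

We also use a truncation. Let $\xi'$ be $\xi\mathbf 1_{|\xi|\le K}$, centered and rescaled to variance one, and put $\xi''=\xi-\xi'$. This splits $\mathbf A=\mathbf A'+\mathbf A''$. Under (T$_0$),
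$$|\xi''|\le|\xi|\mathbf 1_{|\xi|>K}+o_K(1)(1+|\xi|),\tag{15}$$
where $o_K(1)\to0$ as $K\to\infty$, uniformly in the entries.

Consider deterministic tuples $\mathbf M$ with $\sum_{l,r}s_r(M_l)^\alpha=O(N)$ for some $\alpha>0$. Bounded cost implies this, since $\sum_rs_r(M)^\alpha\le\sum_{i,j}|M_{ij}|^\alpha$ for $\alpha\le2$. View the $M_l$ as blocks acting on $\bigoplus_{l\le L}\mathbb C^{N_l}$, and obtain $M_l^{(t)}$ by discarding the singular values above $t$.

Call such a sequence *convergent* if, for every positive integer $t$, the normalized traces of all words in the $M_l^{(t)}$ and their adjoints converge. A convergent subsequence always exists. The next lemma is a standard consequence of asymptotic freeness.

**Lemma 5.** *If $\mathbf M$ is convergent and (T$_0$) holds, then $h(\mathbf A+\mathbf M)$ converges in probability to a deterministic limit. The limit depends only on the $R_l$ and the limiting traces.*

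*Proof.* First suppose that the $M_l$ are bounded in norm. Independent complex Ginibre matrices are asymptotically free circular elements, free from any bounded deterministic family with convergent $*$-moments [18]. Compressing by the block projections gives convergence of all mixed moments for the factors $\mathbf G$.

Next let the variables $\xi$ be bounded, and let $\phi$ be the normalized trace of a word. Every derivative of $\phi$ in a single matrix entry is at most $C/N$ times a power of $1+\max_l\|A_l\|$, and this norm has bounded moments. The Efron–Stein inequality gives $\operatorname{Var}\phi=O(1/N)$.

Replacing the entries one by one with Gaussians of the same covariance changes $\mathbb E\phi$ by $O(N^{-1/2})$. Gaussian interpolation then removes the dependence on $\mathbb E\xi^2$. Its error terms are bounded by expectations of
$$N^{-2}\sum_{a,b}|X_{ba}Y_{ba}|\le N^{-2}\|X\|_{HS}\|Y\|_{HS},$$
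where $X,Y$ are words, so they are $O(1/N)$. The limiting moments belong to bounded operators and thus determine the limit of $h$.

In general, $M_l-M_l^{(t)}$ has rank at most $CNt^{-\alpha}$, so we may let $t\to\infty$ by the rank inequality. Finally, let $K\to\infty$ slowly with $N$. By (15), $\mathbf A''$ is negligible in probability, and (S) applies. ∎

Let $h_\infty$ be the limit for $\mathbf M=0$. It consists of the laws of $|p-z|$, where $p$ is the limit in $*$-moments of the Gaussian product. That product is bi-unitarily invariant, so $p$ is $R$-diagonal. The $S$-transform of $p^*p$ is $S(w)=\prod_l(R_l+w)^{-1}$ [1, 2].

The Haagerup–Larsen theorem [19] states that the Brown measure $\Delta U/2\pi$ of $p$ is rotation invariant. It gives mass $t$ to the disc of radius $S(t-1)^{-1/2}$, for $t\le1$ above the mass of $\ker p$. This is (3), so the measure associated with $h_\infty$ in Theorem 2 is $\mu_\infty$.

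*Proof of Theorem 1(a).* A cyclic rearrangement of the factors preserves the nonzero eigenvalues, and (3) transforms accordingly. We may thus assume that $A_1$ is the factor in (D).

Fix $\eta>0$ and put $X=\log(1+|\xi''|^2/N)$ for each entry. By Hadamard's inequality, $\sum_l\log\Phi(A_l'')$ is at most the sum of these independent variables.

If $\alpha>0$, take $\lambda=\frac{\alpha\theta}8N^{\alpha/2}$. From $\log(1+y)\le\frac2\alpha y^{\alpha/2}$ and (15),
$$\mathbb Ee^{\lambda X}\le1+\lambda\,\mathbb E\big[Xe^{\lambda X}\big]\le1+\frac\lambda N\,\mathbb E\big[|\xi''|^2e^{\theta|\xi''|^\alpha/4}\big]=1+\frac\lambda N\,o_K(1).$$
If $\alpha=0$, the final bound holds directly with $\lambda=1$. For a large fixed $K$, Markov's inequality gives
$$\mathbb P\Big(\sum_l\log\Phi(A_l'')>\eta N\Big)\le e^{-\lambda\eta N/2}.$$

Let $\mathcal S$ be the set of values $\mathbf A^\circ$ of $\mathbf A'$ for which $\sum_l\|A_l^\circ\|_{HS}^2\le CN$ and $h(\mathbf A^\circ)$ is within $\eta$ of $h_\infty$. Here $C$ is independent of $K$ and $\eta$. By Markov's inequality and Lemma 5, $\mathcal S$ has probability at least $1/4$ for large $N$.

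The variables $\xi'$ are bounded. By (14), outside an event of probability $e^{-cN^2}$, some $\mathbf A^\circ\in\mathcal S$ therefore satisfies $\sum_l\|A_l'-A_l^\circ\|_{HS}^2\le\eta N$. Using (4) and $\Phi(\sqrt2W)\le\Phi(W)^2$, we conclude that
$$\mathcal G_N(\eta)=\Big\{\sum_l\log\Phi(A_l-A_l^\circ)\le4\eta N\text{ for some }\mathbf A^\circ\in\mathcal S\Big\}$$
has probability at least $1-e^{-c(\eta)a_N}$ for large $N$.

If (5) fails, its left side is $e^{-o(a_N)}$ along a subsequence. If $\eta_N\to0$ slowly enough, at least half of this probability lies in $\mathcal G_N(\eta_N)$. On these events the factors are tame, and $h(\mathbf A)\to h_\infty$ by (S). Theorem 2, with $A=A_1$ and $B=A_2\cdots A_L$, bounds that half by $e^{-cN^2}$. This is a contradiction. ∎

*Proof of Theorem 3.* We first find the large deviations of $h(\mathbf A)$. The separation into small entries and a sparse matrix of large ones is taken from Bordenave and Caputo [11].

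Let $\mathcal J(h)$ be the infimum of $\liminf\operatorname{cost}(\mathbf M)$ over sequences, along any subsequence, with $h(\mathbf G+\mathbf M)\to h$ in probability. Write $O_\varepsilon$ for the open ball of radius $\varepsilon$ about $h$.

**Step 1: the upper bound.** Put $K=(\log N)^{2/\alpha}$, and let $\mathbf M$ consist of the entries of $\mathbf A$ with $|\xi|>K$. For $a'<a$,
$$\mathbb E\exp\big(a'|\xi|^\alpha\mathbf 1_{|\xi|>K}\big)=1+O(N^{-2}).$$
Define
$$\mathcal T_x=\Big\{\operatorname{cost}(\mathbf M)\le x,\ \ \sum_l\|A_l-M_l\|_{HS}^2\le CN\Big\}.$$
Markov's inequality for the first condition and Hoeffding's for the second give
$$\mathbb P(\mathcal T_x^c)\le e^{-(x-o(1))a_N}.\tag{16}$$
On $\mathcal T_x$ the factors are tame. Weyl's inequality also gives $\int\log(1+|z|^2)\,d\mu_P\le N^{-1}\log\Phi(P)\le C_x$. Hence $\mu_P$ is exponentially tight.

Fix $0<x<\mathcal J(h)$ and condition on a value of $\mathbf M$ of cost at most $x$. It has $o(N^2)$ nonzero entries. The conditional law of $\mathbf A$ can therefore be coupled to $\mathbf M+\mathbf A^*$, where $\mathbf A^*$ is an unconditioned copy, with expected squared Hilbert–Schmidt error $o(N)$.

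There is $\varepsilon>0$ such that, for large $N$ and all such $\mathbf M$,
$$\mathbb P\big(\mathcal T_x,\ h(\mathbf A)\notin O_{2\varepsilon}\mid\mathbf M\big)\ge1/4 .$$
Otherwise we could extract a convergent sequence of exceptions with $\varepsilon\to0$. By Lemma 5 and (S), it would satisfy $h(\mathbf G+\mathbf M)\to h$, contradicting $x<\mathcal J(h)$.

By (S), there is $\eta>0$ such that, for large $N$, changing a tuple in $\mathcal T_x$ by squared Hilbert–Schmidt norm at most $\eta N$ moves $h$ by less than $\varepsilon$. Given $\mathbf M$, the remaining variables are independent and bounded by $K$. Thus (14) yields
$$\mathbb P\big(h(\mathbf A)\in O_\varepsilon\mid\mathbf M\big)\le4e^{-cN^2/K^4}.$$
Since $\alpha<2$, this and (16) give $\limsup a_N^{-1}\log\mathbb P(h(\mathbf A)\in O_\varepsilon)\le-x$.

**Step 2: the lower bound.** Suppose $\mathcal J(h)<\infty$. Take a convergent sequence $\mathbf M^{(n)}$ as in the definition of $\mathcal J(h)$, with cost tending to some $x$ close to $\mathcal J(h)$.

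For every $N$, choose $n=n(N)$ in this subsequence, tending to infinity slowly. Form $\widetilde{\mathbf M}$ from as many block-diagonal copies of $\mathbf M^{(n)}$ as fit in all factors, and pad with $o(N)$ zero rows and columns. The new sequence has the same limiting traces and the same limiting cost. If $n(N)$ grows slowly enough, its nonzero entries $y$ satisfy $\sqrt N|y|\to\infty$ uniformly, and there are $o(N^2)$ of them.

Require $|\xi-\sqrt Ny|\le1$ at each of these positions. By the assumption on $f$, this has probability $e^{-(x+o(1))a_N}$. Given this event, $\mathbf A$ differs from $\widetilde{\mathbf M}+\mathbf A^*$ by matrices that are negligible in probability. Lemma 5 and (S) give, for every $\varepsilon>0$,
$$\liminf a_N^{-1}\log\mathbb P\big(h(\mathbf A)\in O_\varepsilon\big)\ge-\mathcal J(h).$$

**Step 3: passage to eigenvalues.** If $\mathcal J(h)<\infty$, then $h$ is the limit of a tame sequence, and Theorem 2 associates a probability measure $\mu_h$ with it. For all $x,\varepsilon'>0$ there is $\varepsilon>0$ such that
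$$a_N^{-1}\log\mathbb P\big(\mathcal T_x,\ h(\mathbf A)\in O_\varepsilon,\ d(\mu_P,\mu_h)>\varepsilon'\big)\to-\infty .$$
Otherwise, since $a_N=o(N^2)$, a diagonal choice $\varepsilon=\varepsilon_N\to0$ would contradict Theorem 2.

Combine this with Steps 1 and 2 and with (16), letting $x\to\infty$. For the pair $(h(\mathbf A),\mu_P)$, the upper and lower rates of shrinking balls about $(h,\mu)$ then agree. They equal $\mathcal J(h)$ if $\mathcal J(h)<\infty$ and $\mu=\mu_h$, and $+\infty$ otherwise.

Equality of these rates and exponential tightness imply a large deviation principle with a good rate function [20, Theorem 4.1.11 and Lemma 1.2.18]. Projecting onto the second coordinate gives the rate $\inf\{\mathcal J(h):\mu_h=\mu\}$.

This rate equals (6). Indeed, every sequence of bounded cost has a subsequence along which $h(\mathbf G+\mathbf M)$ tends to some $h$. Theorem 2, applied with $A=G_1+M_1$, shows that the eigenvalue distribution then tends to $\mu_h$. Finally, Theorem 1(a) shows that $\mu_\infty$ is the only zero. ∎

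## VI. Conclusions

For a fixed number of factors, one of which has bounded entry densities, the law (3) fails with probability at most $\exp(-cN^{1+\alpha/2})$ under (T$_\alpha$). For identically distributed entries and $0<\alpha\le2$, the tail condition is exactly what this speed requires. The main step is the many-point estimate (7). It shows that small singular values affect the spectrum only at a cost of order $N^2$, so deviations at slower speeds are governed by Hermitian quantities.

Theorem 2 leaves the matrix $B$ unrestricted apart from tameness of the product and convergence of its shifted singular values. It can therefore be applied to correlated or deterministic layers whenever those two properties are known.

Several questions remain open here. We do not treat growing $L$, or products in which every factor is discrete. The constant in (5) is not explicit, and we do not claim that the speed $N$ for $\alpha=0$ is optimal. For sub-Gaussian entries we have determined the speed, but not a rate function.
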